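# Small Enumerable Test Sets for the Mutual Testing of Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—No finite test set distinguishes a recursive function from all the others. We show that the obstacle disappears, at a small cost in tests, when each of two programs must pass the tests of the other. One algorithm enumerates at most $2.41n+O(\log n)$ tests for each $n$ bit program, and two total programs are equivalent exactly when each passes the other's tests. A probabilistic algorithm does the same, without error, for any two programs that halt on the same inputs, using an expected $O(n^6)$ tests. Neither algorithm signals when a test set is complete, and no algorithm can. Access to the program is essential. In a length optimal programming system, a tester that sees only the function and a bound $n$ on its program length needs on the order of $2^n$ tests in the worst case, even if it is probabilistic.**

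***Index Terms*—Inductive inference, non-clashing teaching, probabilistic testing, program testing, recursion theory, white box testing.**

## I. Introduction

Testing and inductive inference both try to make a finite sample stand for a whole function. Cherniavsky and Smith [4] compared the two in recursion theoretic terms. They showed that no nonempty set of recursive functions closed under finite variance is testable, whatever oracle is supplied, and took this as evidence that testing is the harder problem. They closed by asking about testing to within a confidence level, and about the tradeoff between the complexity of a tester and the range of functions that it can distinguish.

Their impossibility result uses the tests of only one of the two programs being compared. But their testing agent assigns tests to every program. We use both test sets, and call this *mutual testing*. The tests of a program are still produced without knowing which program it will be compared with. The questions are how many tests an algorithm must produce, and whether it helps to see the program.

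The underlying combinatorial condition is known. Kuzmin and Warmuth [13] called it *non-clashing*. Kirkpatrick, Simon, and Zilles [12] proved that it characterizes the collusion-free teaching of Goldman and Mathias [8]. For an effective list of *total* functions, the errors of the majority predictor of Barzdin and Freivalds [3] form non-clashing test sets of size logarithmic in the index. Taking such a vote among arbitrary programs calls for a solution to the halting problem.

For the set of all recursive functions, Freivalds, Kinber, and Wiehagen [5] obtained inference in the limit from effectively generated "good examples," using a nonstandard numbering. Hernández-Orallo and Telle [10] studied teaching in universal languages with a preference for short programs. Their general bound is exponential in program length, and their teacher is not computable. We know of no earlier effective construction of mutual test sets of subexponential size for a universal language.

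Our main results are the following, where $n$ is the length of a program.

1) For total programs, a deterministic algorithm needs only $2.41n+O(\log n)$ tests (Theorem 2).
2) For programs with a common domain, which the tester is not told, a probabilistic algorithm needs an expected $O(n^6)$ tests and never errs (Theorem 5).
3) In a length optimal system, a black box tester that is given $n$ needs $\Omega(2^n)$ tests in the worst case. An inference machine that is given $n$ needs $\Omega(2^n)$ mind changes (Theorem 7).

Test sets are *enumerated*, as [4] permits. We bound the number of tests, but not the size of the test inputs or the time taken to find them.

The gap between 1) and 3) may be unexpected. A bound on program length suffices to infer any recursive function in the limit [6]. For semideciding properties of a function, such a bound together with the function's values is as good as a program [11]. For mutual testing, the program is exponentially better.

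## II. Notation

Programs are binary strings, and $|p|$ is the length of $p$. We fix an acceptable programming system in which $p$ computes the partial function $\varphi_p$ on the natural numbers. A *recursive* function is a total one. Functions are identified with their graphs. Programs $p$ and $q$ *conflict at* $x$ if both halt on $x$ and their outputs differ. Logarithms are to base 2.

The system is *length optimal* if, for every effective list of partial recursive functions $\psi_u$ indexed by binary strings, there is a constant $c$ such that each $\psi_u$ has a program of length at most $|u|+c$. Such systems exist [14]. Optimality is used only for lower bounds.

The finite sequences of natural numbers form a tree, whose *nodes* we regard as initial segments of functions. The children of $\sigma$ are the sequences $\sigma v$, where $v$ is a number.

## III. Mutual Testing

As in [4], a *testing agent* $T$ assigns to a program $p$ a finite function $T(p)\subseteq\varphi_p$. To *add $x$ to* $T(p)$ is to add the pair $(x,\varphi_p(x))$. The agent is *effective* if an algorithm given $p$ enumerates $T(p)$. It is *semicanonical* for a set $S$ of functions if the algorithm also halts whenever $\varphi_p\in S$.

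Program $q$ *passes* the tests of $p$ if $T(p)\subseteq\varphi_q$. We call $T$ *mutually adequate* for $S$ if, whenever $\varphi_p,\varphi_q\in S$,

$$\varphi_p=\varphi_q\iff T(p)\subseteq\varphi_q\ \text{ and }\ T(q)\subseteq\varphi_p. \tag{1}$$

The implication from left to right always holds.

There is an obvious effective agent that is mutually adequate for the recursive functions. It adds to $T(p)$ the first conflict that it finds with each program no longer than $p$. This may take nearly $2^{|p|+1}$ tests. Before improving on it, we record what cannot be improved. Part c) is the hypercube bound of [12].

*Theorem 1:*

a) No agent is semicanonical and mutually adequate for the recursive functions.

b) No agent is mutually adequate for all the partial recursive functions.

For a length optimal system there is a constant $c$ such that the following hold for all $n\ge c$.

c) An agent that is mutually adequate for the recursive functions gives some program of length at most $n$ at least $(n-c)/2$ tests.

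d) Suppose every two conflicting programs conflict at an input in one of their test sets. Then some program of length at most $n$ has at least $2^{n-c-1}$ tests.

*Proof:* For a), such an agent would decide the equivalence of any two total programs. Comparing the zero function with the function whose value at $x$ records whether a given machine halts within $x$ steps would solve the halting problem.

For b), let $p$ compute the zero function and choose $x$ outside the domain of $T(p)$. Let $q$ diverge on $x$ and output 0 elsewhere. Each passes the tests of the other.

For c), let $m=n-c$. Choose a program of length at most $n$ for each 0–1 valued function that vanishes from $m$ on. There are $m2^{m-1}$ pairs of these functions that differ at exactly one input. Each pair needs that input in one of its two test sets, and no test of a program serves two such pairs. The average test set therefore has at least $m/2$ members.

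For d), let $u,v$ range over strings of length $m=n-c$, and code pairs of strings as inputs. Let $\alpha_u$ be 0 on pairs with first component $u$ and undefined elsewhere. Let $\beta_v$ be 1 on pairs with second component $v$ and 0 elsewhere. These functions have programs of length at most $n$, and $\alpha_u$ conflicts with $\beta_v$ only at $(u,v)$. So $2^{m+1}$ test sets contain $4^m$ inputs between them. □

Thus test sets must be enumerated, linear size is the best one can hope for in general, and some hypothesis on the domains is needed.

## IV. Testing Total Programs

Picture each program descending the tree of initial segments as its computations halt. Where two programs part, one of them must take a test. It would be enough to charge those that take the less popular branch. However, popularity is never known, since a program that has not yet arrived may arrive later or not at all.

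We therefore keep a provisional favorite at each node, in the spirit of the heavy edges of [15]. When the favorite changes, the programs that followed the old one are charged after the fact. Each charge increases the weight of the program charged, and so protects it from further charges. The point of the proof is that these increases never push the weight of a node above 1.

*Theorem 2:* There is an effective agent $T$, mutually adequate for the recursive functions, such that for every program $p$,

$$|T(p)|\le 2.41\,\bigl(|p|+2\log(|p|+2)\bigr).$$

Furthermore, if $p$ and $q$ halt and agree on all inputs below $x$ and conflict at $x$, then $x$ is added to $T(p)$ or to $T(q)$.

*Proof:* Let $\mu(p)=2^{-|p|}/((|p|+1)(|p|+2))$, so that $\sum_p\mu(p)=1$. All programs start at the root. Dovetail all computations. When a program $p$ is at $\sigma$ and $\varphi_p(|\sigma|)=v$ has been found, move $p$ to $\sigma v$. Moves are made one at a time.

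A program may be *charged*, perhaps repeatedly, at a node that it has visited. Charging $p$ at a node of length $x+1$ adds $x$ to $T(p)$. If $p$ has visited $\sigma$, let

$$w(p,\sigma)=\mu(p)(4/3)^k,$$

where $k$ counts the charges made to $p$ so far at $\sigma$ and its ancestors. For a node $\sigma$ and a child $\tau$ of $\sigma$, put

$$W(\sigma)=\sum_{p\text{ has visited }\sigma}w(p,\sigma),\qquad I(\tau)=\sum_{p\text{ has visited }\tau}w(p,\sigma).$$

Thus $I(\tau)$ is the weight of $\tau$ without the charges made at $\tau$ itself. The root has weight 1. All the other sums are finite and rational.

Each node $\sigma$ has a *favorite* child, initially $\sigma0$.

> *Begin move of $p$ from $\sigma$ to $\tau$.* Let $\kappa$ be the favorite child of $\sigma$, and let $a=w(p,\sigma)$. Use the values of $I$ from before the move.
>
> 1) If $\tau=\kappa$, make no charge.
> 2) If $\tau\ne\kappa$ and $I(\tau)+a\le2I(\kappa)$, charge $p$ at $\tau$.
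> 3) Otherwise charge, at $\kappa$, *every* program that has visited $\kappa$, including those already charged there. Make $\tau$ the favorite.
>
> *End move.*

At all times, every program that has visited a child other than the current favorite has been charged at that child. Two distinct children cannot both be the favorite. This proves the last assertion of the theorem, and with it mutual adequacy.

To bound the charges, we show that the following hold at each node $\sigma$ after every move. Here $\kappa$ is the favorite child, $\tau$ is any other child, and $F$ is the sum of $I$ over all the children of $\sigma$.

$$I(\tau)\le2I(\kappa), \tag{2}$$

$$W(\tau)\le\tfrac43I(\tau)+\tfrac13I(\kappa), \tag{3}$$

$$W(\kappa)\le\tfrac32I(\kappa), \tag{4}$$

$$W(\kappa)\le F. \tag{5}$$

Initially all these quantities are zero. Notice that (2) and (3) give

$$W(\tau)\le I(\tau)+I(\kappa)\le F. \tag{6}$$

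Consider a move from $\sigma$. Its only effect on the inequalities at other nodes comes from clause 3). At $\kappa$ and at each of its descendants, that clause multiplies all the quantities in (2)–(5) by $4/3$, and so preserves the inequalities. This is the reason for repeating charges. It remains to check the inequalities at $\sigma$, where $F$ increases by $a$. Primes denote values after the move.

*Case 1:* Clause 1) applies. Both $I(\kappa)$ and $W(\kappa)$ increase by $a$, and all four inequalities persist.

*Case 2:* Clause 2) applies. Then $I(\tau)$ increases by $a$ and $W(\tau)$ by $4a/3$. The condition of the clause gives (2), and the others persist.

*Case 3:* Clause 3) applies. Then $I'(\tau)=I(\tau)+a>2I(\kappa)$ and $W'(\tau)=W(\tau)+a$. The new favorite $\tau$ satisfies (5) by (6). It satisfies (4) because

$$W'(\tau)\le\tfrac43I'(\tau)+\tfrac13I(\kappa)\le\tfrac32I'(\tau).$$

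The old favorite satisfies (2), and it satisfies (3) because

$$W'(\kappa)=\tfrac43W(\kappa)\le2I(\kappa)\le\tfrac43I(\kappa)+\tfrac13I'(\tau).$$

For the remaining children, the right sides of (2) and (3) have only increased.

Now $F\le W(\sigma)$, so by (5) and (6) no child outweighs its parent. Hence every node has weight at most 1. If $p$ has been charged $k$ times in all, then its current node has weight at least $\mu(p)(4/3)^k$. Therefore $k\le\log(1/\mu(p))/\log(4/3)$, and $1/\log(4/3)<2.41$. □

The agent can be made to halt if programs carry an annotation of $O(\log n)$ bits. By Theorem 1a), the right annotation cannot be computed from the program.

*Corollary 3:* There is an effective list of partial recursive functions $\psi_{p,k}$ such that each total $\varphi_p$ equals $\psi_{p,k}$ for some $k=O(|p|+1)$. For the total members of this list there is a semicanonical, mutually adequate agent that gives $k$ tests to the index $(p,k)$.

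*Proof:* To compute $\psi_{p,k}(x)$, search for a time $s\ge x$ at which exactly $k$ members of $T(p)$ have appeared, and then compute $\varphi_p(x)$. This function is total if and only if $\varphi_p$ is total and $|T(p)|=k$. The agent outputs the first $k$ members of $T(p)$. □

We also obtain inference from good examples, as in [5], now with linearly many examples. The proof uses the amalgamation technique of [6]. The condition $|\sigma|\ge|p|$ below can be met by including the first $|p|$ values among the examples.

*Corollary 4:* Let $T$ be the agent of Theorem 2. There is an algorithm that, given only a finite function $\sigma$, converges in the limit to a program for $\varphi_p$ whenever $\varphi_p$ is total, $T(p)\subseteq\sigma\subseteq\varphi_p$, and $|\sigma|\ge|p|$.

*Proof:* Start with the set $Q$ of programs of length at most $|\sigma|$. Discard $q$ when $T(q)$ acquires a pair outside $\sigma$, or when the node occupied by $q$ contradicts $\sigma$. Conjecture the program that, on input $x$, waits for a member of $Q$ to reach a node of length $x+1$ and outputs that node's last entry.

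The set $Q$ stabilizes, and it always contains $p$. Suppose that $q$ leaves the path of $\varphi_p$, first at $x$. Then $x$ is added to $T(p)$ or $T(q)$, and in either event $q$ is discarded. So the final conjecture is correct. □

## V. Probabilistic Testing of Partial Programs

Many programs are meant to halt on only some inputs. If the common domain of the programs were given, we could run the preceding construction along an enumeration of it. When it is not given, the tree is lost. Each program reveals its domain in its own order, and may appear to share that domain with many different programs in succession. Theorem 1d) rules out attending to every conflict. Nevertheless, polynomially many tests suffice.

A *probabilistic agent* is an effective agent with access to a sequence of fair coin tosses. Each outcome of the tosses determines the test sets of all programs.

*Theorem 5:*

a) There is a probabilistic agent such that, for every outcome of the tosses, (1) holds for all programs $p,q$ with domain $\varphi_p$ = domain $\varphi_q$. A program of length $n\ge1$ receives an expected $O(n^6)$ tests.

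b) For each rational $\delta$ with $0<\delta\le1/2$, there is a probabilistic agent for which each such pair satisfies (1) with probability at least $1-\delta$. It uses separate coins for each program and an expected $O(n^5\log(1/\delta))$ tests.

The proof rests on a combinatorial lemma. Informally, it says that if partial functions are compared on growing domains, and no point of disagreement recurs often, then there are few comparisons in all.

*Lemma 6:* Let $V$ be a finite set of vertices. Each $v\in V$ has a partial function $\psi_v$ and a weight $w(v)>0$. Let a finite sequence of edges on $V$ be given, with parallel edges allowed. Each edge $e$ has a weight $y_e>0$ and a set $D_e$ on which the functions of both its endpoints are defined. Let $\Delta_e$ be the set of points of $D_e$ at which these functions differ, and let a point $x_e\in\Delta_e$ be specified. Suppose that:

1) if $d<e$ and the two edges share an endpoint, then $D_d\subseteq D_e$;
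2) $y_e\le w(v)$ for each endpoint $v$ of $e$;
3) for each edge $d$ and each vertex $v$, the edges $e>d$ at $v$ with $x_d\in\Delta_e$ have total weight at most $w(v)$;
4) some set $C$ of at most $2^b$ vertices meets every edge, where $b\ge1$ is an integer.

Then $\sum_e y_e\le2^{12}b^2\sum_v w(v)$.

*Proof:* We use a random version of the walking argument [16] for increasing paths in edge ordered graphs [9]. Assume that there is at least one edge. Put $\ell=18b$ and $\rho=1/(8\ell)$. A walker stands on a vertex while the edges are presented in order. If the walker is at an endpoint $v$ of the presented edge $e$, it crosses $e$ with probability $h=\rho y_e/w(v)$. By 2), $h\le\rho$.

We claim that, from any starting vertex and time, the probability of at least $\ell$ crossings is at most $1/2$. The idea is that each crossing can be recognized from the final position of the walker, which holds only about $b$ bits.

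Fix the start, and stop the walk after $\ell$ crossings or when the edges run out. Let $L$ be the number of crossings. An *offer* is the presentation of an edge, before the walk stops, while the walker is at an endpoint of that edge lying in $C$. Let $J$ be the number of offers that result in a crossing. A crossing from outside $C$ ends in $C$, so $L\le2J+1$. Also, $\mathbf E J$ is the expected sum of the probabilities $h$ over all offers.

Say that an offer of $e$ at $v$ *points to* $z\in C$ if $\psi_z(x_e)$ is defined and differs from $\psi_v(x_e)$. Let $J_z$ count the accepted offers that point to $z$. Let $H_z$ be the sum of $h$ over all offers that point to $z$, accepted or not. For fixed $z$, each such offer multiplies $2^{J_z}\exp(-H_z)$ by a factor whose conditional expectation is $(1+h)\exp(-h)\le1$. So this quantity has expectation at most 1.

Let $Z$ be the last vertex of $C$ that the walker occupies, or a fixed member of $C$ if there is none. Summing over $z$ gives $\mathbf E[2^{J_Z}\exp(-H_Z)]\le2^b$. By Jensen's inequality,

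$$\mathbf E J_Z-\frac{\mathbf E H_Z}{\ln2}\le b. \tag{7}$$

Now condition on the history through an offer of $d$ at $v$, including its outcome. Call the offer *spoiled* if the walker later crosses an edge $e$ with $x_d\in\Delta_e$. By 3), wherever the walker subsequently stands, the probability that its next crossing is of this kind is at most $\rho$. So the offer is spoiled with probability at most $\ell\rho=1/8$.

By 1) and induction along the walk, $x_d\in D_e$ for every edge $e$ crossed after the offer. Hence, if the offer is not spoiled, the functions of all the vertices occupied after it are defined and equal at $x_d$. This has two consequences.

First, an unspoiled offer that is declined does not point to $Z$, since $Z$ is $v$ or a later vertex. An offer therefore points to $Z$ with conditional probability at most $\rho+1/8\le1/4$. Thus $\mathbf E H_Z\le\frac14\mathbf E J$.

Second, an unspoiled offer that is accepted does point to $Z$, unless the walker never again occupies a vertex of $C$. The exception applies to at most one accepted offer. Thus $\mathbf E J_Z\ge\frac78\mathbf E J-1$.

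Since $\frac78-\frac1{4\ln2}>\frac12$, inequality (7) yields $\mathbf E J\le2(b+1)\le4b$. So $\mathbf E L\le9b=\ell/2$, and Markov's inequality proves the claim.

Finally, let the walk run through all the edges without stopping. By the claim and the Markov property, it makes at least $i\ell$ crossings with probability at most $2^{-i}$. The expected number of crossings is therefore at most $2\ell$.

Start the walker at $v$ with probability $w(v)/W$, where $W=\sum_v w(v)$. Each edge $e$ carries probability $\rho y_e/W$ in each direction, so this distribution is preserved. The expected number of crossings is then exactly $2\rho\sum_e y_e/W$. Hence $\sum_e y_e\le8\ell^2W\le2^{12}b^2W$. □

*Proof (of Theorem 5):* The proof has three parts. We describe a deterministic process that assigns fractional amounts of testing, bound those amounts, and then choose actual tests at random. Multiplicative updates followed by rounding come from online set cover [1], and rising prices from online load balancing [2].

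Write $\lambda_r=|r|+1$, and notice that $\sum_r4^{-\lambda_r}=1/2$. A pair of distinct programs with $|p|\le|q|$ is *remote* if $2^{\lambda_p}\le\lambda_q$, and *close* otherwise. For each remote pair, add the first conflict found, if any, to $T(q)$. This gives $q$ at most $\lambda_q$ tests and disposes of the remote pairs. Each program belongs to only finitely many close pairs.

Each program $r$ has two constants,

$$\eta_r=64\lambda_r,\qquad\gamma_r=2^{-19}\lambda_r^{-3}.$$

It also has a finite set $A(r)\subseteq$ domain $\varphi_r$, initially empty, and a *price* $u(r)$, initially $4^{-\lambda_r}$. The process executes a sequence of *rounds*. Each completed round $d$ has an input $x_d$, and every program $r$ assigns to $d$ a *mass* $m(r,d)$. For a set $\Delta$ of inputs, let $m(r,\Delta)$ be the sum of $m(r,d)$ over the completed rounds with $x_d\in\Delta$.

At stage $s$, examine in turn the close pairs $\{p,q\}$ of programs of length at most $s$ that have not yet met. The pair *meets* if computations of at most $s$ steps show that $p$ and $q$ conflict at some $x\le s$ and that both halt on all of $A(p)\cup A(q)$.

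> *Begin meeting of $p$ and $q$.* Let $D=A(p)\cup A(q)\cup\{x\}$, and set $A(p)=A(q)=D$. Let $\Delta$ be the set of conflicts of $p$ and $q$ in $D$. Let $y=\min_{r\in\{p,q\}}4^{-\lambda_r}/\eta_r$. While $m(p,\Delta)+m(q,\Delta)<1$, execute a new round $e$ as follows.
>
> 1) For $r\in\{p,q\}$ and each earlier round $d$ with $x_d\in\Delta$, multiply $m(r,d)$ by $1+\eta_ry/u(r)$.
> 2) For $r\in\{p,q\}$, increase $u(r)$ by $\gamma_ry$.
> 3) Record $D_e=D$, $\Delta_e=\Delta$, $x_e=\min\Delta$, $y_e=y$, and $\pi_e=(\gamma_p+\gamma_q)y$. Set $m(r,e)=\pi_e$ for every program $r$.
>
> *End meeting.*

We say that these rounds *involve* $p$ and $q$. Each of them increases $m(p,\Delta)$ by at least the fixed amount $(\gamma_p+\gamma_q)y$, so the meeting ends. The process is effective, because all values are rational and at any time only finitely many programs have been involved in a round.

Each $A(r)$ changes only finitely often. If $p$ and $q$ have the same domain, then the final values of $A(p)$ and $A(q)$ lie in that domain. Consequently, every close pair computing different functions with the same domain eventually meets.

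For the second part, let

$$U=\sum_r u(r)=\tfrac12+\sum_e\pi_e.$$

We show by induction that after every round $U\le1$ and, for all $r$,

$$\sum_d m(r,d)\le2^{27}\lambda_r^5. \tag{8}$$

Suppose that $U\le1$ before the latest round. Since $\pi_e\le1$, we now have $U\le2$.

Consider any round $e$ involving $r$, and put $z=\gamma_ry_e/u(r)$, using the price before that round. Then $z\le1$. Because $m(r,\Delta_e)<1$ when the round begins, step 1) increases the total mass of $r$ by at most $(\eta_r/\gamma_r)z$. Step 2) increases $\log u(r)$ by $\log(1+z)\ge z$. Over all rounds, $\log u(r)$ has increased by at most $2\lambda_r+1\le3\lambda_r$. Step 3) has contributed a total mass of $\sum_e\pi_e\le3/2$. Since $\eta_r/\gamma_r=2^{25}\lambda_r^4$, inequality (8) follows.

Call round $d$ *bad for* $r$ if the sum of $y_e$, over the rounds $e>d$ that involve $r$ and have $x_d\in\Delta_e$, exceeds the current price $u(r)$. Prices never fall, $\eta_ry_e/u(r)\le1$ in every round involving $r$, and $1+t\ge2^t$ for $0\le t\le1$. So if $d$ is bad for $r$, then $m(r,d)\ge2^{\eta_r}\pi_d$. By (8), the rounds that are bad for some program satisfy

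$$\sum_{d\text{ bad}}\pi_d\le\sum_{\lambda\ge1}2^{\lambda-1}\cdot2^{27}\lambda^5\cdot2^{-64\lambda}<\tfrac14.$$

Call the other rounds *good*. For $j\ge0$, let $G_j$ consist of the good rounds whose shorter program $p$ has $2^j\le\lambda_p<2^{j+1}$. Apply Lemma 6 with the rounds in $G_j$ as edges, the programs they involve as vertices, $\psi_r=\varphi_r$, and the current prices as vertex weights.

Condition 1) holds because the sets $A(r)$ only grow. Condition 2) holds by the choice of $y$. Condition 3) holds because the rounds are good. Condition 4) holds with $b=2^{j+1}$, taking for $C$ the vertices $r$ with $\lambda_r<2^{j+1}$. As $U\le2$, we obtain

$$\sum_{e\in G_j}y_e\le2^{15}4^j.$$

Each $e\in G_j$ has $\pi_e\le2^{-18}8^{-j}y_e$. Therefore

$$\sum_{e\text{ good}}\pi_e\le\sum_{j\ge0}2^{-3-j}=\tfrac14.$$

Hence $U\le1$, and the induction is complete.

For the third part, reserve a separate infinite sequence of coins for each pair $(r,d)$. Put $t(r,d)=2\lambda_r\,m(r,d)$. Say that $d$ is *selected for* $r$ if the first $i$ of these coins are heads, where $i\ge0$ is greatest such that $2^{-i}\ge\min(1,t(r,d))$. The probability of selection lies between $\min(1,t(r,d))$ and $2t(r,d)$. Masses never fall, so a selected round stays selected.

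At the end of the meeting of $p$ and $q$, where $|p|\le|q|$, do the following. For $r\in\{p,q\}$, add to $T(r)$ every $x_d\in\Delta$ such that $d$ is selected for $r$. If there is no such $d$ for either program, add $\min\Delta$ to $T(q)$, and call this a *repair*. Whatever the coins show, one of the two test sets now contains a conflict of $p$ and $q$. Every test set is finite, since each program has finitely many meetings. This proves (1) for all pairs with a common domain.

The meetings and masses do not depend on the coins. At the end of a meeting $m(p,\Delta)+m(q,\Delta)\ge1$, so by independence a repair has probability at most $\exp(-2\lambda_p)\le4^{-\lambda_p}$. Summing over $p$, each program receives an expected number of repairs of at most $1/2$. Applying (8) at the last meeting of $r$ gives

$$\mathbf E\,|T(r)|\le\lambda_r+\tfrac12+4\lambda_r\cdot2^{27}\lambda_r^5=O(\lambda_r^6).$$

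This proves a). For b), use $t(r,d)=\lceil\log(1/\delta)\rceil\,m(r,d)$ and omit the repairs. Then $T(r)$ depends only on the coins reserved for $r$. A meeting fails to produce a test with probability at most $\delta$, and (8) gives the stated size. □

## VI. Black Box Testing and Inference

The agents above may give different tests to equivalent programs, since they take account of when each computation halts. We now show that the function and a bound on its program length are no substitute for the program.

A *black box agent* $B$ is an algorithm, possibly probabilistic, that receives a number $n$ and an oracle for a total function $f$, and enumerates a set $B(f,n)\subseteq f$. It has *confidence* $\delta$ if, for all $n$ and all distinct recursive functions $f,g$ with programs of length at most $n$,

$$\Pr[\,B(f,n)\not\subseteq g\ \text{ or }\ B(g,n)\not\subseteq f\,]\ge\delta.$$

Confidence 1 can be had with fewer than $2^{n+1}$ tests, by taking one conflict between $f$ and each program of length at most $n$ that has one. This is optimal to within a constant factor. The proof is a counting version of Gold's diagonal argument [7], and part b) is included for comparison.

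*Theorem 7:* Let the programming system be length optimal.

a) For each black box agent $B$ with positive confidence there is an $\varepsilon>0$ such that, for all large $n$, some recursive $f$ with a program of length at most $n$ has $\mathbf E\,|B(f,n)|\ge\varepsilon2^n$.

b) Suppose that a deterministic inductive inference machine, given $n$, infers in the limit every recursive function with a program of length at most $n$. Then it makes $\Omega(2^n)$ mind changes on one of them.

*Proof:* For a), let $\delta>0$ be a rational confidence for $B$. For each $n$ we try to construct initial segments $\sigma_0\subset\sigma_1\subset\cdots$, starting with the empty one. Given $\sigma_j$, let $x_j=|\sigma_j|$. For $i\in\{0,1\}$, let $f_{j,i}$ be the function consisting of $\sigma_j$, then $i$, then zeros.

> *Begin stage $j$.* Search for $i\in\{0,1\}$, an initial segment $\tau$ of $f_{j,i}$ longer than $\sigma_j$, and a number $s$ with the following property. With probability greater than $\delta/3$, the computation of $B(f_{j,i},n)$ outputs $(x_j,i)$ within $s$ steps, having queried only the domain of $\tau$. If these are found, set $\sigma_{j+1}=\tau$.
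>
> *End stage $j$.*

The construction is uniform in $n$. Define an effective list as follows. For a string $1^k0ui$ with $i$ a single bit, put $n=|u|+2k$ and read $u$ as a binary number $j$. The listed function is $f_{j,i}$ from the construction for $n$ if $\sigma_j$ is ever defined, and is empty otherwise. Strings of any other form name the empty function.

Let $c$ be the optimality constant for this list, and fix $k=c+2$. Let $n>2k$ and $J=2^{n-2k}$. If $j<J$ and $\sigma_j$ is defined, then $f_{j,0}$ and $f_{j,1}$ have programs of length at most $(n-2k)+k+2+c=n$.

These two functions differ only at $x_j$. So for one of them $B$ tests $x_j$ with probability at least $\delta/2$, and stage $j$ terminates. By induction, $\sigma_J$ is defined. Let $f$ be the function $f_{J-1,i}$ that extends $\sigma_J$. Each of the distinct inputs $x_0,\dots,x_{J-1}$ is tested by $B(f,n)$ with probability greater than $\delta/3$. Hence $\mathbf E\,|B(f,n)|\ge\delta J/3$.

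For b), let stage $j$ search instead for a segment $\tau$ of some $f_{j,i}$, longer than $\sigma_j$, on which the machine's current conjecture differs from that on $\sigma_j$. For $j<J$ the search succeeds, because one conjecture cannot be correct for both $f_{j,0}$ and $f_{j,1}$. The resulting function $f$ forces at least $J-1$ mind changes. □

## VII. Conclusions

Finite variance defeats a test set used alone, but not two test sets used together. With enumerated tests and a length optimal system, mutual testing of total $n$ bit programs takes $\Theta(n)$ tests from the program, and $\Theta(2^n)$ tests from the function and a length bound. Inference with the same length bound takes exponentially many mind changes. In this quantitative sense, white box mutual testing is far easier than inference.

With randomness, a polynomial expected number of tests suffices for every pair of programs that halt on the same inputs. This gives one answer to the question in [4] about testing to within a confidence level.

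We do not know whether a deterministic agent can achieve a polynomial bound in Theorem 5, or what the best exponent is. The best constant in Theorem 2 is also open. For length optimal systems it lies between $1/2$ and $2.41$.
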